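# Sharp Privacy of Convex Langevin Monte Carlo without Mixing, with Applications to Score Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential mechanism is private whenever the *values* of its loss are insensitive to a single record. It is commonly implemented by Langevin Monte Carlo (LMC), for which existing privacy guarantees either require the chain to mix or depend polynomially on the *gradients* of the loss.

We show that for convex losses, LMC inherits the value-based guarantee at every iteration, and we determine the price. Suppose that replacing one record changes the potential by a function of oscillation at most $\eta$, and that a single step has sensitivity at most $\eta$ relative to its noise. Then the $N$-th iterate is $(\alpha,\beta)$-differentially private with
$$\alpha=O\Big(\eta\sqrt{\log(1/\beta)}\,\big(\log N+\sqrt{\log(1/\beta)}\big)\Big),$$
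provided this is at most one. The bound holds from any starting point, in any dimension and on any closed convex set. It has explicit constants and extends to stochastic gradients. We prove a matching lower bound: the worst-case total variation distance between neighboring runs has order exactly $\min\{1,\eta\log N\}$.

As an application, a recent minimax-optimal private score estimator, whose analysis prescribes more than about $(n\alpha/\beta)^{12}$ iterations, becomes private for every number of iterations after a polylogarithmic change of temperature. It attains the minimax rate, up to logarithms, within $n$ iterations.

## 1 Introduction

### 1.1 The exponential mechanism and its implementation

Let $V_{\mathcal D}$ be a potential on $\Theta\subseteq\mathbb R^p$ that depends on a dataset $\mathcal D$. The exponential mechanism (McSherry and Talwar, 2007) releases one draw from $\pi_{\mathcal D}\propto e^{-V_{\mathcal D}}$. It satisfies $(\eta,0)$-differential privacy (DP) if
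$$\operatorname{osc}_\Theta(V_{\mathcal D}-V_{\mathcal D'})\le\eta\quad\text{for all neighboring }\mathcal D,\mathcal D',\tag{1}$$
where $\operatorname{osc}=\sup-\inf$.

Condition (1) involves no norm on the parameter space. This makes it well suited to nonparametric problems, where a loss can be bounded although its Lipschitz constant times the diameter of $\Theta$ is very large. Gao, Hung, Wu and Yu (2026) exploit this feature to obtain a minimax-optimal private score estimator and a private diffusion model.

Exact draws from $\pi_{\mathcal D}$ are seldom available. What is released instead is the last state of a Markov chain, which in their case is projected LMC.

### 1.2 Privacy considerations

There are two established ways to certify such a release.

The first is to run the chain until it is provably close to $\pi_{\mathcal D}$ for every dataset. Gao et al. (2026) follow this route, using the bound of Bubeck, Eldan and Lehec (2018). Their iteration count exceeds $(n\alpha/\beta)^{12}$ up to logarithms, and they point out that their experiments consequently carry no formal certificate. This route says nothing about a chain stopped early.

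The second is to account for the steps of the chain through the gradient sensitivity $G=\sup_\Theta|\nabla V_{\mathcal D}-\nabla V_{\mathcal D'}|$. For convex potentials, $N$ steps of size $\delta$ on a domain of diameter $R$ have Rényi privacy loss of order
$$\min\{N\delta G^2,\ GR+\delta G^2\}\tag{2}$$
(Altschuler and Talwar, 2022; Bok, Su and Altschuler, 2024). No mixing is needed, but (1) plays no role. In the score estimation problem, the available bounds on both terms in (2) grow polynomially in $n$ even though $\eta\le1$.

This leaves the following question.

> *Does LMC inherit the privacy of the exponential mechanism before it has mixed? If so, what is the exact price?*

### 1.3 Our contributions

**Privacy at every iteration.** For convex potentials the answer is yes (Theorem 1). Gradients enter only through the step-size condition $\sqrt\delta\,G\le\eta$. Shrinking the step to meet it increases $N$, which appears only inside a logarithm. On bounded domains the guarantee is uniform in $N$ (Corollary 2). It also holds for mini-batch gradients (Theorem 3).

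**A matching lower bound.** The factor $\log N$ is necessary (Theorem 4). A convex chain with an $(\eta,0)$-DP target can leak $\eta\log N$ in total variation at time $N$, and no more. The $(\alpha,\beta)$ guarantee is optimal up to a constant whenever $e^{-\log^2N}\le\beta\le\eta^3$.

**Application to score estimation.** Once privacy no longer depends on mixing, the chain only has to optimize. We use this to reduce the iteration count of Gao et al. (2026) to $n$ (Theorem 5).

### 1.4 Other related works

**Privacy through convergence.** Samplers whose privacy is deduced from closeness to the target appear in Bassily, Smith and Thakurta (2014), Ganesh and Talwar (2020), and Gopi, Lee and Liu (2022). Altschuler and Talwar (2022, Section 1.4) caution that privacy after mixing need not imply privacy beforehand.

**Privacy of the last iterate.** Privacy amplification by iteration is due to Feldman et al. (2018). Besides (2), time-uniform bounds are known under strong convexity (Chourasia, Ye and Shokri, 2021; Ganesh, Thakurta and Upadhyay, 2022), under weaker smoothness (Bravo, Flores-Mella and Guzmán, 2025), and for certain non-convex potentials (Bertazzi et al., 2025). All of these are expressed through bounds on gradients. Mustafi and Mukherjee (2026) derive perturbation bounds for a different sampler of the exponential mechanism, the birth–death Langevin flow.

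**Analytic tools.** Our gradient estimate is a discrete form of those of Hamilton (1993) and Bakry and Ledoux (2006), proved through Föllmer's drift as in Lehec (2013). Integration by parts along an adapted control goes back to Bismut (1984). The cost we attach to a control is a $K$-functional in the sense of interpolation theory (Bergh and Löfström, 1976). The summation in Lemma 7 was suggested by the operator inequality of Hansen (1980), which handles the linear Gaussian case.

### 1.5 Organization

Section 2 fixes definitions, Section 3 states the privacy bounds, Section 4 treats score estimation, and Section 5 lists open problems. Proofs are in the appendices.

### 1.6 Notation

The Euclidean norm is $|\cdot|$, and $\preceq$ is the positive semidefinite order. The set $\Theta\subseteq\mathbb R^p$ is closed and convex, and $\Pi$ is the projection onto it. Logarithms are natural.

## 2 Preliminaries

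### 2.1 Differential privacy

Datasets are *neighboring* if they differ by the replacement of one record. A mechanism $M$ is $(\alpha,\beta)$-DP if
$$\mathbb P(M(\mathcal D)\in S)\le e^\alpha\,\mathbb P(M(\mathcal D')\in S)+\beta$$
for all neighbors and all measurable $S$ (Dwork et al., 2006). Call a positive measurable function $f$ *$\Lambda$-flat* if $\sup f\le e^\Lambda\inf f$.

**Lemma 1.** *Let $\alpha,\beta\in(0,1]$ and $\Lambda=\log(3/\beta)$. If $\mathbb Ef(M(\mathcal D))\le e^\alpha\,\mathbb Ef(M(\mathcal D'))$ for all neighbors and all $\Lambda$-flat $f$, then $M$ is $(\alpha,\beta)$-DP.*

*Proof.* Take $f=\mathbf 1_S+\beta/2$ and use $e^\alpha-1\le2$. ∎

### 2.2 Projected Langevin Monte Carlo

Given a step size $\delta>0$ and a data-independent $\theta_0\in\Theta$, projected LMC iterates
$$\theta_{k+1}=\Pi\Big(\theta_k-\frac\delta2\nabla V_{\mathcal D,k}(\theta_k)+\sqrt\delta\,\xi_{k+1}\Big),\qquad k=0,\dots,N-1,\tag{3}$$
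where the $\xi_k$ are independent standard Gaussian vectors. Only $\theta_N$ is released. We allow the potential to vary with $k$, which covers annealing.

## 3 Differential privacy of projected LMC

### 3.1 Problem setup

**Assumption 1.** Each $V_{\mathcal D,k}$ is $C^2$ on a neighborhood of $\Theta$, and $0\preceq\delta\nabla^2V_{\mathcal D,k}\preceq2I$ on $\Theta$. For all neighbors, the difference $W_k=V_{\mathcal D',k}-V_{\mathcal D,k}$ satisfies
$$\operatorname{osc}_\Theta W_k\le\eta_k,\qquad\sqrt\delta\,\sup_\Theta|\nabla W_k|\le\eta_k.$$

The first inequality is (1). The second says that one step, viewed as a Gaussian mechanism, is about as private as the target. Like the Hessian bound, it can be enforced by decreasing $\delta$.

### 3.2 Privacy upper bounds

In this subsection $\beta\in(0,1]$ and $\Lambda=\log(3/\beta)$.

**Theorem 1.** *Under Assumption 1, let*
$$\Gamma^2=\sum_{k=0}^{N-1}\frac{\eta_k^2}{N-k},\qquad\alpha=3\Gamma\sqrt{\Lambda\big(\log N+3\sqrt\Lambda\big)}.$$
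*If $\alpha\le1$, then $\theta_N$ is $(\alpha,\beta)$-DP. In all cases, the laws of $\theta_N$ under neighboring datasets are within total variation distance $6\Gamma\sqrt{\log N+3}$.*

*In particular, if $\eta_k\equiv\eta$, one may take*
$$\alpha=3\eta\sqrt\Lambda\,\big(\log N+3\sqrt\Lambda\big),\tag{4}$$
*and the total variation distance is at most $6\eta(\log N+3)$.*

*Proof.* See Appendix B.1. ∎

To interpret $\Gamma$, recall from Feldman et al. (2018) that a perturbation at step $k$ alone costs about $\eta_k/\sqrt{N-k}$. Perturbations at different steps can in general reinforce one another, for a total of $\eta\sqrt N$. Theorem 1 shows that when they are gradients of functions with small oscillation, they add in quadrature up to a logarithmic factor.

**Corollary 2.** *Suppose Assumption 1 holds with $\eta_k\equiv\eta$ and $\Theta$ has diameter at most $R$. Let $N_*=\min\{N,\lceil R^2/(\delta\eta^2)\rceil\}$. If $\alpha=4\eta\sqrt\Lambda(\log N_*+3\sqrt\Lambda)\le1$, then $\theta_N$ is $(\alpha,\beta)$-DP.*

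*Proof.* See Appendix B.2. ∎

Because these bounds hold from every starting point, they also apply conditionally on earlier releases. Several checkpoints of one run can therefore be published and accounted for by adaptive composition.

We next consider stochastic gradients. Let $\mathcal D=(x_1,\dots,x_n)$, and let $I_0,I_1,\dots$ be independent uniform subsets of $\{1,\dots,n\}$ of size $qn$, which are not released. Noisy stochastic gradient descent is (3) with
$$V_{\mathcal D,k}=q^{-1}\sum_{i\in I_k}\ell(\cdot,x_i).$$

**Theorem 3.** *Suppose each $\ell(\cdot,x)$ is $C^2$ near $\Theta$, with $0\preceq n\delta\nabla^2\ell(\cdot,x)\preceq2I$ on $\Theta$. Suppose that for all $x,x'$, the difference $W=\ell(\cdot,x')-\ell(\cdot,x)$ satisfies*
$$\operatorname{osc}_\Theta W\le\eta,\qquad\sqrt\delta\,\sup_\Theta|\nabla W|\le\min\{\eta\sqrt q,\ q/\sqrt\Lambda\}.$$
*If $\alpha=4\eta\sqrt\Lambda(\log N+3\sqrt\Lambda)\le1$, then $\theta_N$ is $(\alpha,\beta)$-DP.*

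*Proof.* See Appendix B.3. ∎

### 3.3 A matching lower bound

**Theorem 4.** *There is a numerical constant $c>0$ with the following property. Let $N\ge2$, $\delta>0$ and $0<\eta\le1/2$. Each statement below holds for some compact convex $\Theta\subset\mathbb R^{N+1}$ and some potentials that do not depend on $k$ and satisfy Assumption 1 with $\eta_k\equiv\eta$.*

1. *The laws of $\theta_N$ under two neighboring datasets are at total variation distance at least $c\min\{1,\eta\log N\}$.*
2. *Given $0<\beta\le\eta^3$ with $\eta\log N\sqrt{\log(1/\beta)}\le c$, the iterate $\theta_N$ is not $\big(c\,\eta\log N\sqrt{\log(1/\beta)},\,\beta\big)$-DP.*

*Proof.* See Appendix B.4. ∎

Thus the worst-case total variation distance has order $\min\{1,\eta\log N\}$. The bound (4) is sharp up to a constant when $e^{-\log^2N}\le\beta\le\eta^3$.

**Remark.** Theorem 1 fails without convexity; compare Annamalai (2024). On $\mathbb R^N$ with coordinates $x_0,\dots,x_{N-1}$, take $\delta=1$, $\theta_0=0$ and
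$$V_k^\pm(x)=\sum_{j\ge k}x_j^2-\sum_{j<k}x_j^2\pm\frac\eta4\sin x_k.$$
Coordinate $j$ is biased at step $j$ and doubled at every later step. The variables $2^{-(N-1-j)}\theta_{N,j}$ are independent, with bounded variances and means of order $\mp\eta$. Their sum reveals the sign once $N\gg\eta^{-2}$.

## 4 Application to private score estimation

### 4.1 Accuracy without mixing

The following is the standard bound for smooth stochastic optimization (Lan, 2012), specialized to (3).

**Lemma 2.** *Run (3) with a fixed potential $V$ satisfying $0\preceq\delta\nabla^2V\preceq I$ on $\Theta$. Let $\hat\theta$ be an iterate chosen uniformly from $\theta_1,\dots,\theta_N$. Then for every $\theta^*\in\Theta$,*
$$\mathbb EV(\hat\theta)-V(\theta^*)\le\frac{|\theta_0-\theta^*|^2}{N\delta}+2p.$$

*Proof.* See Appendix C.1. ∎

### 4.2 A score estimator that is private at every iteration

We adopt the setting of Gao et al. (2026). The class $\mathcal P_{\xi,L,\gamma,M}$, with $\gamma\in(0,1]$, consists of the positive $C^1$ densities on $\mathbb R^d$ that are $\xi$-sub-Gaussian, have mean of norm at most $M$, and have a score that is $\gamma$-Hölder with constant $L$ at distances up to one. We observe $n$ independent draws from $\rho_0$ in this class. The risk of an estimate $\hat s$ is
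$$R(\hat s,\rho_0)=\int|\hat s-\nabla\log\rho_0|^2\rho_0 .$$
In this section and Appendix C.2, $\lesssim$ hides constants depending only on $(L,\xi,d,\gamma,M)$.

For a mesh width $b$, Gao et al. construct:

- truncated observations $Z_i$;
- a spline field $f_\theta(z)=\Phi(z)\theta$;
- a polytope $\Theta\subseteq[-\mathcal R_n,\mathcal R_n]^p$ containing $0$, where $\mathcal R_n\asymp\sqrt{\log n}$ and $p\lesssim(\sqrt{\log n}/b)^d$.

The score matching loss is
$$\ell_\theta(z)=\tfrac12|f_\theta(z)|^2+\operatorname{div}f_\theta(z)=\tfrac12|\Phi(z)\theta|^2+h(z)^\top\theta.$$
Put $Q=d\mathcal R_n^2+dLb^{\gamma-1}$, $\hat M(\theta)=n^{-1}\sum_i\ell_\theta(Z_i)$ and $M_0(\theta)=\mathbb E_{\rho_0}\ell_\theta(X)$. Their Appendix C proves the following for large $n$ and $1/n\le b\le1/(3\sqrt d)$.

- **(F1)** For $\theta\in\Theta$ and every truncated observation $z$, we have $|\ell_\theta(z)|\le Q$, $|f_\theta(z)|\le\sqrt d\,\mathcal R_n$, $\|\Phi(z)\|_F\le\sqrt d$ and $|h(z)|\le\sqrt{2d}/b$.
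- **(F2)** Some $\theta^*\in\Theta$ has $R(f_{\theta^*},\rho_0)\lesssim b^{2\gamma}+n^{-5}$.
- **(F3)** The difference $R(f_\theta,\rho_0)-2M_0(\theta)$ does not depend on $\theta$.
- **(F4)** $\mathbb E\sup_\Theta|\hat M-M_0|\lesssim Q\sqrt{p\log n/n}$.

For $\alpha,\beta\in(0,1]$ and $\Lambda=\log(3/\beta)$, set
$$\eta=\frac{\alpha}{12\sqrt\Lambda(\log n+\sqrt\Lambda)},\qquad b_0=\max\big\{n^{-\frac1{d+2\gamma+2}},(n\eta)^{-\frac1{d+\gamma+1}}\big\},\qquad b=b_0\sqrt{\log n}.$$
Run (3) from $\theta_0=0$ with
$$V_{\mathcal D}=\frac{n\eta}{4Q}\hat M,\qquad\delta=\frac{4Q}{dn\eta},$$
and let $\hat\theta$ be an iterate chosen uniformly from $\theta_1,\dots,\theta_N$. The target is the exponential mechanism of Gao et al. with $\alpha$ replaced by $\eta$.

**Theorem 5.** *Suppose that $n\eta\ge(\log n)^{d+3}$ and that $n$ exceeds a constant depending only on $(L,\xi,d,\gamma,M)$. Then $f_{\hat\theta}$ is $(\alpha,\beta)$-DP for every $N\ge1$. If $N\ge n$, then for all $\rho_0\in\mathcal P_{\xi,L,\gamma,M}$,*
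$$\mathbb E\,R(f_{\hat\theta},\rho_0)\lesssim(\log n)^{3/2}\max\big\{n^{-\frac{2\gamma}{d+2\gamma+2}},\ (n\eta)^{-\frac{2\gamma}{d+\gamma+1}}\big\}.$$

*Proof.* See Appendix C.2. ∎

Since $\alpha/\eta$ is polylogarithmic in $n$ and $1/\beta$, this matches the minimax lower bound of Gao et al. up to logarithmic factors.

Their diffusion model is a post-processing of the score estimate and an $(\alpha/2,0)$-DP histogram. Applying Theorem 5 at level $\alpha/2$ therefore makes that model $(\alpha,\beta)$-DP for any number of training iterations and any number of denoising steps.

## 5 Discussion

For convex losses, the privacy of LMC is governed by the same quantity as that of the exponential mechanism, at a price of order $\log N$.

Three questions remain. Our upper and lower bounds do not match when $\log(1/\beta)\gg\log^2N$. The lower bound uses dimension $N+1$ and non-quadratic potentials, so the price may be smaller in low dimension, or for quadratic losses such as score matching. Finally, we do not know whether an analogous result holds for methods with momentum.

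## References

- Altschuler, J. and Talwar, K. (2022). Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. arXiv:2205.13710.
- Annamalai, M. S. M. S. (2024). It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*.
- Bakry, D. and Ledoux, M. (2006). A logarithmic Sobolev form of the Li–Yau parabolic inequality. *Rev. Mat. Iberoam.*
- Bassily, R., Smith, A. and Thakurta, A. (2014). Private empirical risk minimization. *FOCS*.
- Bergh, J. and Löfström, J. (1976). *Interpolation Spaces*. Springer.
- Bertazzi, A., Johnston, T., Roberts, G. and Durmus, A. (2025). Differential privacy guarantees of Markov chain Monte Carlo algorithms. arXiv:2502.17150.
- Bismut, J.-M. (1984). *Large Deviations and the Malliavin Calculus*. Birkhäuser.
- Bok, J., Su, W. and Altschuler, J. (2024). Shifted interpolation for differential privacy. arXiv:2403.00278.
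- Bravo, M., Flores-Mella, J. and Guzmán, C. (2025). Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.
- Bubeck, S., Eldan, R. and Lehec, J. (2018). Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.*
- Chourasia, R., Ye, J. and Shokri, R. (2021). Differential privacy dynamics of Langevin diffusion and noisy gradient descent. arXiv:2102.05855.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Feldman, V., Mironov, I., Talwar, K. and Thakurta, A. (2018). Privacy amplification by iteration. *FOCS*.
- Ganesh, A. and Talwar, K. (2020). Faster differentially private samplers via Rényi divergence analysis of discretized Langevin MCMC. *NeurIPS*.
- Ganesh, A., Thakurta, A. and Upadhyay, J. (2022). Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585.
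- Gao, M., Hung, E. K. H., Wu, Y. and Yu, Y. (2026). Differentially private score estimation with applications to score-based generative models. arXiv:2611.25536.
- Gopi, S., Lee, Y. T. and Liu, D. (2022). Private convex optimization via exponential mechanism. *COLT*.
- Hamilton, R. (1993). A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*
- Hansen, F. (1980). An operator inequality. *Math. Ann.*
- Lan, G. (2012). An optimal method for stochastic composite optimization. *Math. Program.*
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.*
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Mustafi, A. and Mukherjee, S. (2026). On the stability of spherical Hellinger–Kantorovich flows and their implications for differential privacy. arXiv:2605.23879.

## Appendix A Technical lemmas

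Replacing $\theta$ by $\theta/\sqrt\delta$, we take $\delta=1$ throughout Appendices A and B.

### A.1 Proof sketch of Theorem 1

We interpolate between two neighboring potentials and differentiate $\log\mathbb Ef(\theta_N)$. The result is a sum of expectations of $\langle\nabla W_k,z_k\rangle$, where $z_k$ is the drift of the chain tilted by $f$. Bounding each term by the size of $\nabla W_k$ gives only $\eta\sqrt N$.

To use the oscillation of $W_k$, we integrate by parts. This is possible along any direction obtained by shifting the earlier noise, at a cost given by the energy of the shift. We therefore approximate the drift by such a direction. At an individual time this may be expensive. However, all maps are contractions, and Lemma 7 shows that the approximation is cheap on average over time.

### A.2 The tilted chain

To cover Theorems 1 and 3 together, let the potential $V_k$ depend on a random label $\omega_k$. The labels take finitely many values and are independent of each other and of the noise. Assume $0\preceq\nabla^2V_k\preceq2I$ on $\Theta$ for every label. With $\Psi_k=(\mathrm{Id}-\frac12\nabla V_k)\circ\Pi$, recursion (3) becomes
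$$Y_0=\theta_0,\qquad X_k=\Psi_k(Y_k),\qquad Y_{k+1}=X_k+\xi_{k+1},\qquad\theta_k=\Pi(Y_k).$$
Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k,\omega_0,\dots,\omega_k)$, and define $\mathcal F_k^-$ in the same way with $\omega_k$ omitted.

The map $\Pi$ is 1-Lipschitz and is the gradient of a convex function. Its Jacobian therefore exists almost everywhere and is symmetric with spectrum in $[0,1]$. Each $\Psi_k$ is also 1-Lipschitz. For $k\ge1$ the vector $Y_k$ has a density, so almost surely we can define
$$A_k=D\Pi(Y_k),\qquad B_k=I-\tfrac12\nabla^2V_k(\theta_k),\qquad J_k=D\Psi_k(Y_k)=B_kA_k.$$

Fix $\Lambda\ge1$ and a $\Lambda$-flat $f$. Define, backwards in $k$,
$$\bar u_N=f\circ\Pi,\qquad u_k(x)=\mathbb E\,\bar u_{k+1}(x+\xi_{k+1}),\qquad\bar u_k(y)=\mathbb E\,u_k(\Psi_k(y)).$$
These functions lie between $\inf f$ and $\sup f$. For $k<N$, the function $u_k$ is smooth with bounded gradient, and $\bar u_k$ is Lipschitz.

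Let $\tilde{\mathbb P}$ have density $f(\theta_N)/\mathbb Ef(\theta_N)$ with respect to $\mathbb P$, and let $\tilde{\mathbb E}$ be its expectation. Its density is proportional to $u_k(X_k)$ on $\mathcal F_k$, and to $\bar u_k(Y_k)$ on $\mathcal F_k^-$. Put
$$z_k=\nabla\log u_k(X_k)\quad(0\le k<N),\qquad y_k=\nabla\log\bar u_k(Y_k)\quad(1\le k<N).$$
Differentiating the definitions gives, whenever both sides are defined,
$$z_k=\tilde{\mathbb E}[\xi_{k+1}\mid\mathcal F_k],\qquad z_k=\tilde{\mathbb E}[y_{k+1}\mid\mathcal F_k],\qquad y_k=\tilde{\mathbb E}[J_k^\top z_k\mid\mathcal F_k^-].\tag{5}$$
The first identity differentiates the Gaussian kernel, and the other two differentiate the integrand.

Finally, with $e_0=0$, set
$$m_k=N-k,\qquad r_k=\sqrt{2\Lambda/m_k},\qquad e_k=\tilde{\mathbb E}|y_k|^2,\qquad c_k=\tilde{\mathbb E}|z_k|^2-e_k.$$
For $1\le k\le N-2$, set
$$d_k=e_{k+1}-e_k=c_k+\tilde{\mathbb E}|y_{k+1}-z_k|^2.$$
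By (5), $c_k\ge0$ and $d_k\ge0$.

**Lemma 3.** *We have $|\nabla\log u_k|\le r_k$ on $\mathbb R^p$, so that $|z_k|,|y_k|\le r_k$. Moreover,*
$$\sum_{k=1}^{N-1}e_k\le2\Lambda,\qquad\sum_{k=0}^{N-1}m_kc_k\le2\Lambda,$$
*and, for $N\ge2$,*
$$m_1e_1+\sum_{k=1}^{N-2}m_kd_k\le4\Lambda.$$

*Proof.* Let $M_j=\mathbb E[f(\theta_N)\mid\mathcal F_j]$. Given $\mathcal F_j$, the relative entropy of the next step under $\tilde{\mathbb P}$ with respect to $\mathbb P$ is $\tilde{\mathbb E}[\log(M_{j+1}/M_j)\mid\mathcal F_j]$. By (5) and the Gibbs variational inequality with test function $\langle z_j,\xi_{j+1}\rangle$, it is at least $|z_j|^2/2$. Summing gives
$$\tilde{\mathbb E}\Big[\sum_{j=k}^{N-1}|z_j|^2\Bigm|\mathcal F_k\Big]\le2\,\tilde{\mathbb E}\Big[\log\frac{M_N}{M_k}\Bigm|\mathcal F_k\Big]\le2\Lambda.\tag{6}$$
By (5) and $\|J_j\|\le1$, the sequence $|z_j|^2$ is a $\tilde{\mathbb P}$-submartingale. Hence $m_k|z_k|^2\le2\Lambda$. The same argument for the chain started from $X_k=x$ gives the bound at every $x$.

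Also by (5), $e_j\le\tilde{\mathbb E}|z_j|^2\le e_{j+1}$. The first sum is therefore bounded by (6).

For the second sum, add the inequalities $c_0+\dots+c_j\le\tilde{\mathbb E}|z_j|^2$ over $j$.

For the third, add the identities $e_1+d_1+\dots+d_{j-1}=e_j$ over $j$. This gives $m_1e_1+\sum_k(m_k-1)d_k\le2\Lambda$, and $m_k\le2(m_k-1)$ for $k\le N-2$. ∎

**Lemma 4.** *For $1\le k<N$, we have $\tilde{\mathbb E}|z_k-A_ky_k|^2\le3c_k$.*

*Proof.* Dropping the index, write
$$z-Ay=(I-B)z+(I-A^2)Bz+A(J^\top z-y).$$
The matrices $A$ and $B$ are symmetric with spectrum in $[0,1]$. The first two terms thus have squared norms at most $|z|^2-|Bz|^2$ and $|Bz|^2-|J^\top z|^2$, respectively. By (5), the third has mean square at most $\tilde{\mathbb E}|J^\top z|^2-e_k$. The three bounds have expectations summing to $c_k$, and Cauchy–Schwarz concludes. ∎

### A.3 Integration by parts

For $1\le k<N$, call a pair $(v,U)$ *admissible at time $k$* if:

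- $v\in\mathbb R^p$ and $U\in\mathbb R$ are $\mathcal F_k^-$-measurable;
- $|v|\le r_k$ almost surely, and $\tilde{\mathbb E}U^2<\infty$;
- for every bounded Lipschitz function $\zeta$,
$$\tilde{\mathbb E}\langle v,\nabla\zeta(Y_k)\rangle=\tilde{\mathbb E}[U\zeta(Y_k)].\tag{7}$$

For $\lambda>0$, define
$$K_k(\lambda)=\min\big\{\lambda\,\tilde{\mathbb E}|y_k-v|^2+\tilde{\mathbb E}U^2:\ (v,U)\text{ admissible at time }k\big\}.$$
Admissible pairs form a closed convex subset of $L^2(\tilde{\mathbb P})$ containing $(0,0)$. The minimum is therefore attained, and $0\le K_k(\lambda)\le\lambda e_k$.

As a minimum of affine functions, $K_k$ is concave and hence locally absolutely continuous. Wherever it is differentiable, the minimizer satisfies
$$K_k'(\lambda)=\tilde{\mathbb E}|y_k-v|^2.\tag{8}$$

**Lemma 5.** *Let $W$ be a non-random $C^1$ function with $\operatorname{osc}_\Theta W\le\eta$ and $\sup_\Theta|\nabla W|\le\eta$. Then for $1\le k<N$,*
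$$\big|\tilde{\mathbb E}\langle\nabla W(\theta_k),A_ky_k\rangle\big|\le\tfrac{\sqrt5}2\,\eta\sqrt{K_k(1)}.$$

*Proof.* Subtract a constant so that $|W|\le\eta/2$ on $\Theta$. Let $\zeta=W\circ\Pi$, so that $\nabla\zeta(Y_k)=A_k\nabla W(\theta_k)$. For the minimizing pair at $\lambda=1$, identity (7) gives
$$\tilde{\mathbb E}\langle\nabla\zeta(Y_k),y_k\rangle=\tilde{\mathbb E}\langle\nabla\zeta(Y_k),y_k-v\rangle+\tilde{\mathbb E}[U\zeta(Y_k)].$$
In absolute value this is at most $\eta(\tilde{\mathbb E}|y_k-v|^2)^{1/2}+\frac\eta2(\tilde{\mathbb E}U^2)^{1/2}$. Now apply Cauchy–Schwarz. ∎

**Lemma 6.** *For $1\le k\le N-2$ and almost every $\lambda\in(0,1)$,*
$$\frac{\lambda^2}4K_k'(\lambda)\le K_k(\lambda)-K_{k+1}(\lambda)+(\lambda+8r_k^2)\,d_k.$$

*Proof.* Let $(v,U)$ attain $K_k(\lambda)$. We transport $v$ by one step and steer it slightly toward $z_k$. Define
$$a=\tfrac\lambda2(z_k-J_kv),\qquad v^+=J_kv+a,\qquad U^+=U-T_1+T_2,$$
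where
$$T_1=\langle v,J_k^\top z_k-y_k\rangle,\qquad T_2=\langle a,\xi_{k+1}-z_k\rangle-\langle v^+,y_{k+1}-z_k\rangle.$$
Then $|a|\le r_k$. Since $v^+$ is a convex combination of $J_kv$ and $z_k$, we also have $|v^+|\le r_k\le r_{k+1}$.

*Step I: The new pair satisfies (7) at time $k+1$.* Let $\zeta$ be bounded and Lipschitz, and define
$$\zeta_1(x)=\frac{\mathbb E[(\bar u_{k+1}\zeta)(x+\xi_{k+1})]}{u_k(x)},\qquad\zeta_2(y)=\frac{\mathbb E[(u_k\zeta_1)(\Psi_k(y))]}{\bar u_k(y)}.$$
Both functions are bounded and Lipschitz, and $\zeta_1$ is smooth. Moreover, $\zeta_1(X_k)$ and $\zeta_2(Y_k)$ are the $\tilde{\mathbb P}$-conditional expectations of $\zeta(Y_{k+1})$ given $\mathcal F_k$ and $\mathcal F_k^-$, respectively. Differentiating as in (5),
$$\nabla\zeta_2(Y_k)=\tilde{\mathbb E}\big[J_k^\top\nabla\zeta_1(X_k)+\zeta_1(X_k)(J_k^\top z_k-y_k)\bigm|\mathcal F_k^-\big],\tag{9}$$
$$\nabla\zeta_1(X_k)=\tilde{\mathbb E}\big[\zeta(Y_{k+1})(\xi_{k+1}-z_k)\bigm|\mathcal F_k\big],\tag{10}$$
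$$\nabla\zeta_1(X_k)=\tilde{\mathbb E}\big[\nabla\zeta(Y_{k+1})+\zeta(Y_{k+1})(y_{k+1}-z_k)\bigm|\mathcal F_k\big].\tag{11}$$
Applying (7) to $\zeta_2$ and using (9) gives
$$\tilde{\mathbb E}\langle J_kv,\nabla\zeta_1(X_k)\rangle=\tilde{\mathbb E}[(U-T_1)\zeta(Y_{k+1})].$$
By (10),
$$\tilde{\mathbb E}\langle a,\nabla\zeta_1(X_k)\rangle=\tilde{\mathbb E}[\langle a,\xi_{k+1}-z_k\rangle\zeta(Y_{k+1})].$$
Add these two identities and substitute (11) on the left. The result is
$$\tilde{\mathbb E}\langle v^+,\nabla\zeta(Y_{k+1})\rangle=\tilde{\mathbb E}[U^+\zeta(Y_{k+1})].$$

*Step II: Second moment of $U^+$.* By (5), $\tilde{\mathbb E}[T_1\mid\mathcal F_k^-]=0$ and $\tilde{\mathbb E}[T_2\mid\mathcal F_k]=0$. Hence $U$, $T_1$ and $T_2$ are orthogonal. Also,
$$\tilde{\mathbb E}T_1^2\le r_k^2\,\tilde{\mathbb E}|J_k^\top z_k-y_k|^2\le r_k^2c_k.$$

To bound $T_2$, condition on $\mathcal F_k$ and put $\tau^2=\tilde{\mathbb E}[|y_{k+1}-z_k|^2\mid\mathcal F_k]$. For a unit vector $e$, let $s^2=\tilde{\mathbb E}[\langle e,\xi_{k+1}-z_k\rangle^2\mid\mathcal F_k]$. Gaussian integration by parts gives
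$$s^2=1+\tilde{\mathbb E}\big[\langle e,\xi_{k+1}-z_k\rangle\langle e,y_{k+1}-z_k\rangle\bigm|\mathcal F_k\big]\le1+s\tau,$$
so $s\le1+\tau$. The conditional standard deviation of $T_2$ is therefore at most
$$|a|(1+\tau)+r_k\tau\le|a|+2r_k\tau.$$
Since $c_k+\tilde{\mathbb E}\tau^2=d_k$, we obtain
$$\tilde{\mathbb E}(U^+)^2\le\tilde{\mathbb E}U^2+2\tilde{\mathbb E}|a|^2+8r_k^2d_k.$$
In particular, $(v^+,U^+)$ is admissible at time $k+1$.

*Step III: Cost of the new pair.* Let $S=\tilde{\mathbb E}|z_k-J_kv|^2$, so that $2\tilde{\mathbb E}|a|^2=\lambda^2S/2$. Expanding the square and using (5) and $\|J_k\|\le1$,
$$S\le\tilde{\mathbb E}|z_k|^2-2\tilde{\mathbb E}\langle y_k,v\rangle+\tilde{\mathbb E}|v|^2=c_k+\tilde{\mathbb E}|y_k-v|^2.$$
As $v^+$ is $\mathcal F_k$-measurable,
$$\tilde{\mathbb E}|y_{k+1}-v^+|^2=\tilde{\mathbb E}\tau^2+(1-\lambda/2)^2S.$$
For $\lambda\le1$ we have $\lambda(1-\lambda/2)^2+\lambda^2/2\le\lambda-\lambda^2/4$. Therefore
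$$\begin{aligned}K_{k+1}(\lambda)&\le(\lambda-\lambda^2/4)S+\lambda\tilde{\mathbb E}\tau^2+\tilde{\mathbb E}U^2+8r_k^2d_k\\&\le K_k(\lambda)-\frac{\lambda^2}4\tilde{\mathbb E}|y_k-v|^2+(\lambda+8r_k^2)d_k.\end{aligned}$$
The claim follows from (8). ∎

**Lemma 7.** $\displaystyle\sum_{k=1}^{N-1}m_kK_k(1)\le16\Lambda\big(\log N+3\sqrt\Lambda\big)$.

*Proof.* Assume $N\ge2$, and let $\lambda_k=\min\{1,8\sqrt\Lambda/m_k\}$. This sequence is nondecreasing, with $\lambda_1\ge1/N$ and $\lambda_{N-1}=1$. We have
$$K_k(1)\le\lambda_ke_k+\int_{\lambda_k}^1K_k'(\lambda)\,\mathrm d\lambda.$$
By Lemma 3, the first terms contribute
$$\sum_km_k\lambda_ke_k\le8\sqrt\Lambda\sum_ke_k\le16\Lambda^{3/2}.$$

For $\lambda\in(\lambda_1,1)$, the indices with $\lambda_k<\lambda$ form an initial segment of $\{1,\dots,N-2\}$. The weights $m_k$ decrease and $K_k\ge0$, so summation by parts gives
$$\sum_{k:\lambda_k<\lambda}m_k\big(K_k(\lambda)-K_{k+1}(\lambda)\big)\le m_1K_1(\lambda)\le\lambda m_1e_1.$$
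Combining this with Lemmas 3 and 6 and with $m_kr_k^2=2\Lambda$, we get for almost every such $\lambda$
$$\sum_{k:\lambda_k<\lambda}m_kK_k'(\lambda)\le\frac{16\Lambda}\lambda+\frac{64\Lambda}{\lambda^2}\sum_{k:\lambda_k<\lambda}d_k.$$
The integral of the right side over $(\lambda_1,1)$ is at most
$$16\Lambda\log N+64\Lambda\sum_{k:\lambda_k<1}\frac{d_k}{\lambda_k}\le16\Lambda\log N+8\sqrt\Lambda\sum_km_kd_k\le16\Lambda\log N+32\Lambda^{3/2}.$$
Adding the two contributions proves the lemma. ∎

## Appendix B Proofs for the privacy of projected LMC

Write $\mathcal L=\log N+3\sqrt\Lambda$. Note that $\mathcal L\ge3$ and $\sum_k1/m_k\le1+\log N\le\mathcal L$.

### B.1 Proof of Theorem 1

Fix neighboring datasets, a number $\Lambda\ge1$ and a $\Lambda$-flat $f$. For $s\in[0,1]$, run the chain with potentials $V_{\mathcal D,k}+sW_k$, and let $F(s)=\mathbb Ef(\theta_N)$. These potentials obey the Hessian bounds, so Appendix A applies for each $s$.

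The density of $(Y_1,\dots,Y_N)$ is a product of Gaussian kernels. Their means $\Psi_k(Y_k)$ have the bounded $s$-derivatives $-\frac12\nabla W_k(\theta_k)$. Differentiating under the integral and using (5) gives
$$(\log F)'(s)=-\frac12\sum_{k=0}^{N-1}\tilde{\mathbb E}\langle\nabla W_k(\theta_k),\xi_{k+1}\rangle=-\frac12\sum_{k=0}^{N-1}\tilde{\mathbb E}\langle\nabla W_k(\theta_k),z_k\rangle.\tag{12}$$

For $k\ge1$, split $z_k=(z_k-A_ky_k)+A_ky_k$. Lemmas 4 and 5 give
$$\big|\tilde{\mathbb E}\langle\nabla W_k(\theta_k),z_k\rangle\big|\le\eta_k\Big(\sqrt{3c_k}+\tfrac{\sqrt5}2\sqrt{K_k(1)}\Big).$$
This also holds for $k=0$ if we set $K_0=0$, because $c_0=\tilde{\mathbb E}|z_0|^2$.

Apply Cauchy–Schwarz with weights $m_k$, followed by Lemmas 3 and 7:
$$|(\log F)'(s)|\le\frac\Gamma2\Big(\sqrt{6\Lambda}+2\sqrt{5\Lambda\mathcal L}\Big)\le\Big(\frac1{\sqrt2}+\sqrt5\Big)\Gamma\sqrt{\Lambda\mathcal L}\le3\Gamma\sqrt{\Lambda\mathcal L}.\tag{13}$$
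Integrating over $s$ and applying Lemma 1 proves the DP claim.

For total variation, take $f=1+\mathbf 1_S$ and $\Lambda=1$. Then $F\le2$, so $|F'|\le6\Gamma\sqrt{\log N+3}$.

When $\eta_k\equiv\eta$, the remaining statements follow from $\Gamma^2\le\eta^2(1+\log N)$. ∎

### B.2 Proof of Corollary 2

By Theorem 1 we may assume $N>N_*$. For a $\Lambda$-flat $f$, let $g(\theta)$ and $g'(\theta)$ be the expectations of $f(\theta_N)$ under $\mathcal D$ and $\mathcal D'$ when the chain starts from $\theta$ at time $N-N_*$. Inequality (13), applied to the last $N_*$ steps, gives
$$|\log g-\log g'|\le3\eta\sqrt\Lambda\,(\log N_*+3\sqrt\Lambda)\quad\text{on }\Theta.$$
By Lemma 3, $\log g$ is $\sqrt{2\Lambda/N_*}$-Lipschitz on $\Theta$. Its oscillation is thus at most $\eta\sqrt{2\Lambda}$.

Hence $|\log g(\theta)-\log g'(\theta')|\le\alpha$ for all $\theta,\theta'\in\Theta$. Average over the two laws of $\theta_{N-N_*}$ and apply Lemma 1. ∎

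### B.3 Proof of Theorem 3

Suppose the datasets differ in record $i$, and let $W$ be the difference of its two losses. Put $\sigma=\min\{\eta\sqrt q,q/\sqrt\Lambda\}$. Interpolate the loss of record $i$ linearly, and use the batches as the labels in Appendix A. Then (12) holds with $W_k=q^{-1}\mathbf 1\{i\in I_k\}W$.

We first show that tilting has little effect on the sampling rate. Let
$$\nu_k=q^{-1}\,\tilde{\mathbb P}(i\in I_k\mid\mathcal F_k^-).$$
This is the average of $u_k(\Psi_k(Y_k))$ over batches containing $i$, divided by its average over all batches. If $q=1$, then $\nu_k=1$. Otherwise, a uniform batch containing $i$ and a uniform batch not containing $i$ can be coupled to differ in one element. The two resulting values of $\Psi_k(Y_k)$ are then within $\sigma/(2q)$ of each other. Lemma 3 gives
$$|\log\nu_k|\le\frac{r_k\sigma}{2q}\le\frac1{\sqrt2},\qquad\text{so}\qquad\nu_k\le3,\quad|\nu_k-1|\le\frac{r_k\sigma}q.$$
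In particular, $\tilde{\mathbb E}|\nabla W_k(\theta_k)|^2\le3\sigma^2/q\le3\eta^2$.

For $k\ge1$, the quantities $\theta_k$, $A_k$ and $y_k$ are $\mathcal F_k^-$-measurable. With all gradients evaluated at $\theta_k$, it follows that
$$\tilde{\mathbb E}\langle\nabla W_k,z_k\rangle=\tilde{\mathbb E}\langle\nabla W_k,z_k-A_ky_k\rangle+\tilde{\mathbb E}\langle\nabla W,A_ky_k\rangle+\tilde{\mathbb E}\big[(\nu_k-1)\langle\nabla W,A_ky_k\rangle\big].$$
By Lemmas 4 and 5, this is at most
$$3\eta\sqrt{c_k}+\tfrac{\sqrt5}2\,\eta\sqrt{K_k(1)}+\eta^2r_k\sqrt{e_k}$$
in absolute value. The term $k=0$ is at most $3\eta\sqrt{c_0}$.

Sum over $k$ using Cauchy–Schwarz and Lemmas 3 and 7:
$$|(\log F)'(s)|\le\eta\sqrt{\Lambda\mathcal L}\,\Big(\frac3{\sqrt2}+\sqrt{5\mathcal L}+\eta\sqrt\Lambda\Big)\le4\eta\sqrt\Lambda\,\mathcal L.$$
The last step uses $\mathcal L\ge3$ and $\eta\sqrt\Lambda\le1/4$. Lemma 1 completes the proof. ∎

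### B.4 Proof of Theorem 4

We construct two potentials $V^+$ and $V^-$, and let the first record of the dataset choose between them. Steps I and II use time-dependent potentials and are valid for all $\eta\le1$. Step III removes the time dependence.

**Step I: Coordinates released one at a time.** Work on $\mathbb R^N$ with coordinates $j=0,\dots,N-1$, and start from $\theta_0=0$. Let $H=\sum_{a=1}^N1/a$. For $0\le k\le N$, define
$$w_{k,j}=\frac{\mathbf 1\{j<k\}}{(k-j)\sqrt H},\qquad\Xi_k=\sum_{j<k}w_{k,j}\sum_{i=j+1}^k\xi_{i,j},$$
where $w_{k,j}=0$ for $j\ge k$. Then $|w_k|\le1$. The $\Xi_k$ are centered and jointly Gaussian, with $\operatorname{Var}\Xi_k\le1=\operatorname{Var}\Xi_N$.

Let $\varrho_k=\operatorname{Cov}(\Xi_k,\Xi_N)$. For a parameter $t\ge1$, set
$$V_k^\pm(x)=\sum_{j\ge k}x_j^2+\frac\eta4\log\cosh\big(\langle w_k,x\rangle-t\varrho_k\pm1\big).$$
The two terms involve disjoint coordinates, so $0\preceq\nabla^2V_k^\pm\preceq2I$. Moreover,
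$$|V_k^+-V_k^-|\le\eta/2,\qquad|\nabla V_k^+-\nabla V_k^-|\le\eta/2.\tag{14}$$

The quadratic term resets coordinate $j$ to zero at every step $k\le j$. Hence $Z_k^\pm=\langle w_k,\theta_k^\pm\rangle$ satisfies
$$Z_k^\pm=\Xi_k-\frac\eta8\sum_{i<k}\langle w_i,w_k\rangle\tanh\big(Z_i^\pm-t\varrho_i\pm1\big).\tag{15}$$
The inner products in (15) are nonnegative. Their sum is
$$S_k=\sum_{i<k}\langle w_i,w_k\rangle=\frac1H\sum_{1\le a'<a\le k}\frac1{aa'}.$$
It is nondecreasing in $k$, and $(H-1)/2\le S_N\le H/2$. Thus $\mu:=\eta S_N/8$ is within numerical constant factors of $\eta\log N$. By (15), $|Z_k^\pm-\Xi_k|\le\mu$ for all $k$.

**Step II: A test function.** For a standard Gaussian $g$, let
$$\kappa=\min_{0\le\sigma\le1}\mathbb E\tanh(\sigma g+\tfrac12).$$
By symmetry of $g$ and continuity, $0<\kappa<1/2$. Assume from now on that $t\mu\le\kappa$, so that $\mu\le1/2$.

Let $\mathbb P_t$ have density $e^{t\Xi_N-t^2/2}$ with respect to $\mathbb P$. Under $\mathbb P_t$, each $\Xi_i-t\varrho_i$ is a centered Gaussian with variance at most one. By (15), the shifts $\Delta^\pm=Z_N^\pm-\Xi_N$ therefore satisfy
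$$|\Delta^\pm|\le\mu,\qquad\mathbb E_t\Delta^-\ge\kappa\mu,\qquad\mathbb E_t\Delta^+\le-\kappa\mu.$$

Consider the bounded continuous function
$$\varphi(x)=\min\big\{e^{t\langle w_N,x\rangle-t^2/2},\ e^{3t^2}\big\}.$$
Hoeffding's lemma gives
$$\mathbb E\varphi(\theta_N^+)\le\mathbb E_te^{t\Delta^+}\le e^{-\kappa t\mu+t^2\mu^2/2}\le1.\tag{16}$$
The truncation in $\varphi(\theta_N^-)$ is active only when $Z_N^->7t/2$. This forces $\Xi_N-t>2t$, an event of $\mathbb P_t$-probability at most $e^{-2t^2}$. Since $e^{t\Delta^-}\le2$,
$$\mathbb E\varphi(\theta_N^-)\ge\mathbb E_te^{t\Delta^-}-2e^{-2t^2}\ge1+\kappa t\mu-2e^{-2t^2}.\tag{17}$$

**Step III: Adding a clock.** Let $\chi_0,\dots,\chi_{N-1}$ be a smooth nonnegative partition of unity on $\mathbb R$, with $\chi_k=1$ near $k$. For $\varepsilon\in(0,1)$, define
$$P^\pm(x,\tau)=(1-\varepsilon)\sum_k\chi_k(\tau)V_k^\pm(x)+\frac\varepsilon2|x|^2+C_\varepsilon\tau^2$$
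on the compact set $\{|x|\le1/\varepsilon\}\times[-1,N+1]$. The Hessian in $x$ lies between $\varepsilon I$ and $(2-\varepsilon)I$. By the Schur complement criterion, the full Hessians are positive semidefinite on this set once $C_\varepsilon$ is large enough.

For $T>0$, put
$$V^\pm(x,y)=P^\pm(x,y/T)-2Ty,\qquad\Theta=\{|x|\le1/\varepsilon\}\times[-T,(N+1)T].$$
These potentials have positive semidefinite Hessians on $\Theta$ and do not depend on $k$. Their second derivatives involving $y$ are $O(1/T)$, and so is $\partial_y(V^+-V^-)$. Together with (14), this shows that Assumption 1 holds with $\eta_k\equiv\eta$ for large $T$.

Start at $(0,0)$. The gradient step moves $y$ by $T+O(1/T)$, so $y_k/T\to k$ almost surely as $T\to\infty$. The $x$-iterates then converge almost surely to those of the time-dependent chain with potentials $(1-\varepsilon)V_k^\pm+\varepsilon|x|^2/2$ on the ball of radius $1/\varepsilon$. As $\varepsilon\to0$, these converge almost surely to the iterates of Step I.

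By bounded convergence, the expectations in (16) and (17) are approximated arbitrarily well by time-independent examples.

**Step IV: Conclusion.** For statement 2, take $t^2=\log(1/\beta)/5$. Then
$$\beta\sup\varphi=e^{-2t^2}=\beta^{2/5}\le\eta^{6/5}.$$
If $c$ is small, the hypotheses force $\eta$ to be small. They then imply $t\ge1$, $t\mu\le\kappa$ and $3\eta^{6/5}<\kappa t\mu/2$. By (16) and (17),
$$\mathbb E\varphi(\theta_N^-)>(1+\kappa t\mu/2)\,\mathbb E\varphi(\theta_N^+)+\beta\sup\varphi.$$
This strict inequality survives Step III. It is incompatible with $(\alpha,\beta)$-DP for any $\alpha\le\log(1+\kappa t\mu/2)$, and the latter quantity has order $\eta\log N\sqrt{\log(1/\beta)}$.

For statement 1, fix a numerical constant $t\ge16$ with $2e^{-2t^2}\le\kappa^2/2$. Use the construction at sensitivity
$$\eta_0=\frac{8\kappa}{tS_N},$$
which is at most one and has order $1/\log N$. Here $t\mu=\kappa$, so the two expectations differ by at least $\kappa^2/2$. After Step III, the total variation distance is at least a numerical constant $c_0>0$.

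If $\eta\ge\eta_0$, this proves the claim. Otherwise, divide the segment from $V^-$ to $V^+$ into $\lceil\eta_0/\eta\rceil$ equal parts. Consecutive potentials satisfy Assumption 1 with sensitivity $\eta$. By the triangle inequality, the output laws of some consecutive pair are at distance at least $c_0\eta/(2\eta_0)$, which has order $\eta\log N$. ∎

## Appendix C Proofs for private score estimation

### C.1 Proof of Lemma 2

Let $\Delta=\theta_{k+1}-\theta_k$. Convexity and the Hessian bound give
$$\delta\big(V(\theta_{k+1})-V(\theta^*)\big)\le\delta\langle\nabla V(\theta_k),\theta_{k+1}-\theta^*\rangle+\tfrac12|\Delta|^2.$$
By the variational characterization of $\Pi$, the first term on the right is at most $2\langle\sqrt\delta\,\xi_{k+1}-\Delta,\theta_{k+1}-\theta^*\rangle$. The right side is therefore at most
$$|\theta_k-\theta^*|^2-|\theta_{k+1}-\theta^*|^2+\Big(2\sqrt\delta\langle\xi_{k+1},\Delta\rangle-\tfrac12|\Delta|^2\Big)+2\sqrt\delta\langle\xi_{k+1},\theta_k-\theta^*\rangle.$$
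The bracket is at most $2\delta|\xi_{k+1}|^2$, and the last term has mean zero. Take expectations and average over $k$. ∎

### C.2 Proof of Theorem 5

For large $n$, the hypotheses give $1/n\le b\le1/(3\sqrt d)$ and $1/\eta\le n$. They also give $p\lesssim b_0^{-d}$, and hence $p\le n$.

*Privacy.* We verify Assumption 1. By (F1),
$$0\preceq\delta\nabla^2V_{\mathcal D}\preceq I,\qquad|W|\le\frac\eta2,\qquad|\nabla W|\le\frac\eta{2Q}\Big(d\mathcal R_n+\frac{\sqrt{2d}}b\Big),$$
where $W$ is the difference of two neighboring potentials. Therefore
$$\frac{\delta|\nabla W|^2}{\eta^2}\le\frac2{n\eta}\cdot\frac{d\mathcal R_n^2+2b^{-2}}Q\le\frac2{n\eta}\Big(1+\frac2{dLb^{1+\gamma}}\Big).$$
Since $n\eta\,b^{1+\gamma}\ge(n\eta)^{d/(d+\gamma+1)}$, the right side is at most one for large $n$.

The squared diameter of $\Theta$ is at most $4p\mathcal R_n^2$, and $Q\ge d\mathcal R_n^2$. Hence $N_*\le\lceil pn/\eta\rceil\le n^3$. By Corollary 2 and the choice of $\eta$, each iterate is $(\alpha,\beta)$-DP. So is an iterate whose index is chosen independently of the data.

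*Accuracy.* For $\theta^*$ from (F2), we have
$$\frac{|\theta^*|^2}\delta\le\frac{p\mathcal R_n^2}\delta\le\frac{pn\eta}4.$$
If $N\ge n$, Lemma 2 applied conditionally on the data gives $\mathbb E[V_{\mathcal D}(\hat\theta)-V_{\mathcal D}(\theta^*)]\le3p$. By (F2)–(F4),
$$\begin{aligned}\mathbb E\,R(f_{\hat\theta},\rho_0)&\le R(f_{\theta^*},\rho_0)+4\,\mathbb E\sup_\Theta|\hat M-M_0|+\frac{24Qp}{n\eta}\\&\lesssim b^{2\gamma}+Q\sqrt{\frac{p\log n}n}+\frac{Qp}{n\eta}.\end{aligned}$$
We have $Q\lesssim b_0^{\gamma-1}\log n$. By the definition of $b_0$, both $\sqrt{p/n}$ and $p/(n\eta)$ are $\lesssim b_0^{\gamma+1}$. The risk is therefore $\lesssim b_0^{2\gamma}(\log n)^{3/2}$, as claimed. ∎
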